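# Counting eliminations in the update of simplex bases

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplex pivot turns the upper triangular factor of the basis into a spiked matrix. Fukasawa and Poirrier showed that permutations alone restore triangularity exactly when a certain graph has a single path from the spike row to the spike column. We determine how much elimination is needed otherwise. Let $\delta$ be the number of nodes that lie on some of these paths but not on all. Then $\delta$ row eliminations always suffice, and they can be computed in linear time. If the matrix is cancellation-free, as almost every matrix with a given sparsity pattern is, then no method that combines pairs of rows or pairs of columns can use fewer than $\delta$ steps. Under the same assumption, we find the smallest update that uses a prescribed number of row eta matrices. For arbitrary integer entries, minimizing the number of row and column operations is NP-hard.

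## 1 Introduction

Consider a linear program in standard form,

$$\min\{c^Tx : Ax=b,\ x\ge 0\},$$

with $A\in\mathbb R^{m\times n}$. An iteration of the simplex method solves linear systems with a basis matrix $B$, made of $m$ columns of $A$, and then exchanges one of these columns. Solvers keep a factorization $B=LU$ and repair it after each exchange. The new basis equals $LW$, where $W$ differs from $U$ in one column, called the *spike*.

Two tools are available to make $W$ triangular again. Permutations only change the order in which rows and columns are read. Eliminations leave behind multipliers, which are stored in *eta matrices* and applied in every solve until the next refactorization. It is therefore natural to ask how few eliminations an update can use.

It is known when the answer is zero. Reid [11], Fukasawa and Poirrier [6], and Schork and Gondzio [12] all give updates that avoid elimination whenever possible. The main theorem of [6] expresses the condition in terms of a graph built on the nonzeros of $W$: there must be exactly one path from the spike row to the spike column. This held for about half of the updates in the experiments of [6]. For the remaining ones, to our knowledge, the minimum has not been determined.

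We show that it can be read from the same graph. Let $\delta(W)$ count the nodes that lie on some of the paths but not on all. Our main result is that $\delta(W)$ row eliminations suffice for all numerical values, and that $\delta(W)$ operations are necessary when $W$ is *cancellation-free* (Definition 2). For each sparsity pattern, this assumption excludes only a set of measure zero. The lower bound allows arbitrary operations on two rows or on two columns, with free permutations. The theorem of [6] is the case $\delta(W)=0$, which needs no assumption.

The resulting update never stores more multipliers than the Forrest-Tomlin [5] or Suhl-Suhl [13] updates of the same matrix. There are matrices for which it stores $2$, while these methods and the hybrids of [6, 12] store at least $m-1$. We minimize the number of multipliers, and not the fill in the triangular factor.

The paper proceeds as follows. Section 2 proves a lower bound for general cancellation-free matrices. Section 3 reviews earlier updates and proves the main theorem. It then treats a limit on the number of eta matrices, shows that cancellation makes the problem NP-hard, and bounds the cost of several spikes. Section 4 gives a linear-time implementation, and Section 5 compares the update with existing ones.

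## 2 Triangularizing with few operations

All matrices are real and, unless stated otherwise, of order $m$. A matrix is *permuted triangular* if some permutation of its rows and some permutation of its columns make it upper triangular.

**Definition 1.** An *operation* multiplies two rows, or two columns, by a nonsingular $2\times2$ matrix. An *elimination* is an operation that adds a multiple of one row (or column) to another. For $W$ nonsingular, $\tau(W)$ is the least number of operations that make $W$ permuted triangular.

Plane rotations are operations too. Allowing free permutations and scalings between operations does not change $\tau(W)$, since they can be postponed to the end. Thus $\tau(W)$ is the least $t$ such that $EWF$ is permuted triangular, where $E$ and $F$ are products of $t$ operations in total.

A *transversal* of $W$ is a bijection $M$ from rows to columns with $W_{u,M(u)}\neq0$ for all $u$. We identify it with its set of positions, and write $t_M$ for the corresponding signed term of $\det W$. A nonsingular permuted triangular matrix has exactly one transversal, whose positions are its *pivots*.

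A position is *active* if it belongs to some transversal. The *active graph* has the $m$ rows and the $m$ columns as nodes and the active positions as edges. Let $\kappa(W)$ be its number of components. By the theorem of Dulmage and Mendelsohn [4] (see also [10]), a nonsingular $W$ has a block upper triangular permutation whose square diagonal blocks are these components.

We use the *relative gain array* [2, 8], defined by $\Phi(W)_{uj}:=W_{uj}(W^{-1})_{ju}$. By the cofactor formula,

$$\Phi(W)_{uj}=\frac1{\det W}\sum_{M\ni(u,j)}t_M. \tag{1}$$

In particular, $\Phi(W)$ vanishes outside the active positions.

**Definition 2.** A matrix $W$ is *cancellation-free* if it is nonsingular and the entries of $\Phi(W)$ have a nonzero sum over every nonempty set of active positions.

**Lemma 1.** *Fix a sparsity pattern that has a transversal. The matrices with this pattern are cancellation-free outside the zero set of a nonzero polynomial. They are also cancellation-free whenever all the terms $t_M$ have the same sign.*

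*Proof.* Let $X$ be a nonempty set of active positions. By (1), the sum over $X$ is $\sum_M|M\cap X|\,t_M/\det W$. The $t_M$ are distinct signed monomials, and the coefficients $|M\cap X|$ are nonnegative and not all zero. So the numerator and the denominator are nonzero polynomials, and neither vanishes when the $t_M$ have the same sign. There are finitely many sets $X$. □

Let $\Pi_X$ be the diagonal matrix with ones on the index set $X$ and zeros elsewhere. The next lemma gives a quantity that most operations preserve. Bu, Fan and Joo [3, Section 4] use a related invariant over $\mathbb F_2$, together with the components of a graph of operations, to bound the number of row additions that reduce a matrix to the identity. Here the target is any permuted triangular matrix, and both sides are transformed.

**Lemma 2.** *Let $V=EWF$ be nonsingular and permuted triangular, with transversal $\mu$. Let $X$ be a set of rows and $Y$ a set of columns such that $E$ commutes with $\Pi_X$ and $F$ commutes with $\Pi_Y$. Then*

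$$\sum_{u\in X,\ j\in Y}\Phi(W)_{uj}=|\{u\in X:\mu(u)\in Y\}|.$$

*Proof.* The left-hand side is the trace of $\Pi_XW\Pi_YW^{-1}$. By (1), $\Phi(V)$ is the permutation matrix of $\mu$, so the right-hand side is the trace of $\Pi_XV\Pi_YV^{-1}$. The traces agree because

$$\Pi_XV\Pi_YV^{-1}=E\,(\Pi_XW\Pi_YW^{-1})\,E^{-1}. \qquad\square$$

The *graph* of a square matrix $T$ joins $u\ne v$ when $T_{uv}\neq0$ or $T_{vu}\ne0$. The *weight* of $T$ is the number of edges in a spanning forest of this graph. An operation has weight at most one. In general, the weight is at most the number of off-diagonal nonzeros, and it is unchanged by inversion.

**Theorem 1.** *Let $W$ be cancellation-free, and let $V=E_a\cdots E_1WF_1\cdots F_{a'}$ be nonsingular and permuted triangular. Then the factors $E_j$ and $F_j$ have total weight at least $m-\kappa(W)$. In particular, $\tau(W)\ge m-\kappa(W)$.*

*Proof.* Let $t$ be the total weight and $\mu$ the transversal of $V$. Build a graph $\Gamma$ on the $2m$ rows and columns. Its edges are the $m$ pivots $(u,\mu(u))$, a spanning forest for each $E_j$ on the rows, and a spanning forest for each $F_j$ on the columns. It has at most $m+t$ edges, hence at least $m-t$ components.

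Let $X$ be the rows of one component and $Y$ the columns of another. Every $E_j$ commutes with $\Pi_X$, every $F_j$ commutes with $\Pi_Y$, and $X\times Y$ contains no pivot. By Lemma 2, $\Phi(W)$ sums to zero over $X\times Y$. Since $W$ is cancellation-free, $X\times Y$ contains no active position. We have shown that

$$\text{each component of the active graph lies inside a component of }\Gamma. \tag{2}$$

Therefore $m-t\le\kappa(W)$. □

## 3 Updating a factorization with the fewest eliminations

### 3.1 Background and previous work

A nonsingular matrix $W$ is *spiked* if it agrees with a nonsingular upper triangular matrix outside one column $i$. A *row eta matrix* is the identity plus off-diagonal nonzeros in a single row. We call these nonzeros its *entries*; each of them represents one row elimination.

Suppose that the new basis is $LHW$, where $H$ is the product of the earlier eta matrices. It is enough to write

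$$W=\eta_1\cdots\eta_qV, \tag{3}$$

with row eta matrices $\eta_j$ and $V$ permuted triangular. The $\eta_j$ are appended to $H$, and $V$ is the starting point of the next update.

Bartels and Golub [1] permute $W$ to Hessenberg form and eliminate with partial pivoting. Forrest and Tomlin [5] use the unique vector $y$ with $y_i=1$ such that $y^TW$ vanishes outside the spike. They replace row $i$ by $y^TW$, which gives (3) with $q=1$ and entries $-y_u$ for $u\ne i$. Suhl and Suhl [13] stop this elimination at the last nonzero of the spike.

Reid [11] first shrinks the nontriangular part by permuting singleton rows and columns out of it. Fukasawa and Poirrier [6] find a triangular permutation, if there is one, by a sparse depth-first search, and otherwise apply the Suhl-Suhl update. Schork and Gondzio [12] combine a permutation update with the Forrest-Tomlin update in a similar way.

Eliminating only inside the diagonal blocks of a block triangular form is standard practice for sparse systems [10]. McBride [9] maintains a representation of this kind for the basis itself. Our construction applies this idea to $W$. The point is that each block of $W$ costs at most its order minus one, which matches Theorem 1.

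### 3.2 Exploiting the spike paths

From now on, the spike column is labeled $\infty$ instead of $i$, and $\infty$ is larger than every other label.

**Definition 3.** The *spike graph* of $W$ has nodes $1,\dots,m,\infty$, and an arc $(u,v)$ whenever $u<v$ and $W$ has a nonzero in row $u$ and the column labeled $v$. A *spike path* is a directed path from $i$ to $\infty$. A node in $\{1,\dots,m\}$ is *mandatory* if it lies on every spike path, and *optional* if it lies on some but not all. We let $\delta(W)$ be the number of optional nodes.

The N-graph of [6] is obtained by unfolding this graph into a tree rooted at $i$, and its spike leaves correspond to the spike paths. Since paths are increasing, distinct paths have distinct node sets. Hence $\delta(W)=0$ exactly when there is a single spike leaf, and part (c) below is [6, Theorem 2].

**Theorem 2.** *Let $W$ be a spiked matrix.*

*(a) $W$ has a factorization (3) with at most $\delta(W)$ entries in total, so $\tau(W)\le\delta(W)$. It can be computed in time linear in the number of nonzeros in the rows reachable from $i$.*

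*(b) If $W$ is cancellation-free, then $\tau(W)=\delta(W)$.*

*(c) For all values of the nonzeros, $\tau(W)=0$ if and only if $\delta(W)=0$.*

We prove three lemmas first. Lemma 3 is the classical cycle expansion of the determinant, specialized to $W$. Lemma 4 constructs the update, and Lemma 5 computes $\kappa(W)$.

**Lemma 3.** *The transversals of $W$ correspond one-to-one to the spike paths. The transversal of a path consists of its arcs and of the diagonal positions of the nodes that it avoids.*

*Proof.* View a transversal as a permutation of $\{1,\dots,m\}$, with the spike in its original place $i$. Each cycle of length at least two contains a step from a larger index to a smaller one, and such a step must enter $i$. So the cycle through $i$ increases from $i$ until it returns, and all other indices are fixed. That cycle, which may have length one, is a spike path. The converse holds because $W_{uu}\neq0$ for $u\ne i$. □

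In particular, a spike path exists. Let $\mathcal S\subseteq\{1,\dots,m\}$ be the set of nodes on spike paths, and let $\mathcal D\subseteq\mathcal S$ be the set of mandatory nodes. Note that $i\in\mathcal D$. The remaining nodes of $\{1,\dots,m\}$ form two sets: $\mathcal Z$ contains those reachable from $i$, and $\mathcal A$ contains the others.

Given a subset $\mathcal D'=\{d_1<\dots<d_\ell\}$ of $\mathcal D$ with $d_1=i$, put $d_{\ell+1}:=\infty$ and

$$\mathcal S_k:=\{u\in\mathcal S:d_k\le u<d_{k+1}\},\qquad \mathcal O_k:=\mathcal S_k\setminus\{d_k\},\qquad \mathcal C_k:=\mathcal O_k\cup\{d_{k+1}\}.$$

**Lemma 4.** *For every such $\mathcal D'$, the following hold.*

*(a) The nonzeros of a row in $\mathcal Z$ lie in the columns $\mathcal Z$. The nonzeros of a row in $\mathcal S_k$ lie in the columns $\mathcal C_k\cup\mathcal Z$, except for the diagonal entry of $d_k$ when $k\geq2$, which lies in $\mathcal C_{k-1}$.*

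*(b) $W$ is block upper triangular with square diagonal blocks in the order*

$$\text{rows: }\ \mathcal A,\ \mathcal S_\ell,\dots,\mathcal S_1,\ \mathcal Z;\qquad\text{columns: }\ \mathcal A,\ \mathcal C_\ell,\dots,\mathcal C_1,\ \mathcal Z.$$

*The first and last blocks are upper triangular.*

*(c) $W$ has a factorization (3) with one eta matrix for each nonempty $\mathcal O_k$ and at most $|\mathcal S|-|\mathcal D'|$ entries in total.*

*Proof.* (a) Every nonzero is an arc or a diagonal entry $W_{uu}$ with $u\ne i$. An arc that leaves a reachable node ends in $\mathcal S\cup\mathcal Z\cup\{\infty\}$. If it leaves $\mathcal Z$, it also ends in $\mathcal Z$, since otherwise its tail would lie on a spike path.

Now let $(u,v)$ be an arc with $u\in\mathcal S_k$ and $v\in\mathcal S\cup\{\infty\}$. It extends to a spike path, and that path avoids every node strictly between $u$ and $v$. As $d_{k+1}$ is mandatory or equal to $\infty$, we get $v\le d_{k+1}$. Hence $v\in\mathcal C_k$.

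(b) The block structure follows from (a). The first and last blocks are principal submatrices that avoid the spike.

(c) The submatrix $W[\mathcal O_k,\mathcal O_k]$ is upper triangular and nonsingular. Solve

$$z^T\,W[\mathcal O_k,\mathcal O_k]=W[d_k,\mathcal O_k], \tag{4}$$

and subtract $z_u$ times row $u$ from row $d_k$, for each $u\in\mathcal O_k$. This defines a row eta matrix with at most $|\mathcal O_k|$ entries. It combines rows of one block only, so it preserves the form in (b).

Row $d_k$ now vanishes on $\mathcal O_k$. The block is therefore upper triangular once row $d_k$ and column $d_{k+1}$ are placed last in it. Doing this for every $k$ makes the whole matrix upper triangular, and $\sum_k|\mathcal O_k|=|\mathcal S|-|\mathcal D'|$. □

When $\mathcal D'=\mathcal D$, we call the sets $\mathcal S_k$ the *segments* of $W$. The sets $\mathcal O_k$ then partition the optional nodes.

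**Lemma 5.** *For each segment, the rows $\mathcal S_k$ and the columns $\mathcal C_k$ form one component of the active graph. Moreover, $\kappa(W)=m-\delta(W)$.*

*Proof.* By Lemma 4(b), every transversal stays inside the diagonal blocks. The two triangular blocks contribute $m-|\mathcal S|$ components, one for each diagonal entry.

If $\mathcal O_k$ is empty, the block of $\mathcal S_k$ is a single active position. Otherwise, let $u\in\mathcal O_k$ and take a spike path through $u$. It contains a subpath $d_k,v_1,\dots,v_r,d_{k+1}$ with $u\in\{v_1,\dots,v_r\}\subseteq\mathcal O_k$. By Lemma 3, its arcs are active. Each position $(v_j,v_j)$ is active too, because some spike path avoids $v_j$. So

$$\text{row }d_k,\ \text{column }v_1,\ \text{row }v_1,\ \dots,\ \text{row }v_r,\ \text{column }d_{k+1}$$

is a walk in the active graph, and it contains row $u$ and column $u$. The block is therefore connected. We conclude that $\kappa(W)=m-|\mathcal S|+|\mathcal D|=m-\delta(W)$. □

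*Proof of Theorem 2.* The factorization in (a) is Lemma 4(c) with $\mathcal D'=\mathcal D$. Its running time is established in Section 4. Part (b) follows from (a), Theorem 1 and Lemma 5. For (c), if $\delta(W)=0$, then $\tau(W)=0$ by (a). Conversely, a permuted triangular $W$ has one transversal, hence one spike path by Lemma 3. □

**Corollary 1.** *Among the spiked matrices with a given sparsity pattern, the largest value of $\tau$ is $\delta$. It is attained almost everywhere, and also by a matrix with entries in $\{0,\pm1\}$.*

*Proof.* The first two claims follow from Theorem 2 and Lemma 1. For the last, set the nonzeros of the spike and of the diagonal to $1$, and all other nonzeros to $-1$. A spike path with $r+1$ arcs gives a cycle of sign $(-1)^r$ that contains $r$ entries equal to $-1$. Every term of the determinant is thus $1$, and Lemma 1 applies. □

### 3.3 Limiting the number of eta matrices

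The update of Theorem 2 may use several eta matrices, whereas the Forrest-Tomlin update uses one. We now determine the exact price of using fewer.

Call a segment *large* if it has at least two nodes. Let $k_1<\dots<k_p$ be the indices of the large segments, and put $g_j:=k_{j+1}-k_j$ for $j<p$. For $1\le q\le p$, let $\gamma_q$ be the sum of the $p-q$ smallest numbers $g_j$.

**Theorem 3.** *Let $W$ be spiked and $1\le q\le p$. Then $W$ has a factorization (3) with $q$ row eta matrices and at most $\delta(W)+\gamma_q$ entries. If $W$ is cancellation-free, every factorization (3) with at most $q$ row eta matrices has at least $\delta(W)+\gamma_q$ entries.*

*Proof.* For each $j$ that contributes to $\gamma_q$, remove the $g_j$ nodes $d_{k_j+1},\dots,d_{k_{j+1}}$ from $\mathcal D$. The resulting $\mathcal D'$ has exactly $q$ nonempty sets $\mathcal O_k$, and $|\mathcal S|-|\mathcal D'|=\delta(W)+\gamma_q$. Lemma 4(c) gives the first claim.

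For the second, consider a factorization with $t$ entries, and discard any identity factors. Let $\mathcal Q$ be the set of rows in which the eta matrices have entries. Then $|\mathcal Q|\le q$, and $V$ agrees with $W$ in every row outside $\mathcal Q$. Let $\mu$ be the transversal of $V$. The argument has three steps.

(i) Form a graph on the rows, with an edge $\{u,v\}$ for each entry in position $(u,v)$. Call its isolated rows *idle*. Each component other than an idle row meets $\mathcal Q$, so

$$t\ge(\text{number of rows that are not idle})-q. \tag{5}$$

Apply the proof of Theorem 1 to $V=\eta_q^{-1}\cdots\eta_1^{-1}W$. If $u$ is idle, then row $u$ and column $\mu(u)$ form a component of $\Gamma$. By (2), they form a component of the active graph. Thus $(u,\mu(u))$ belongs to every transversal of $W$, and by Lemma 5, $u$ is in no large segment.

(ii) The $j$th *gap* consists of the $g_j-1$ one-node segments between $\mathcal S_{k_j}$ and $\mathcal S_{k_{j+1}}$. We claim that at most $q-1$ gaps contain an idle row. Suppose not. Then there are $q+1$ large segments, any two of which are separated by an idle row.

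The block of a large segment has at least two transversals, so one of them disagrees with $\mu$ in some row. By Lemma 4(b), these choices extend to a transversal $M$ of $W$. The permutation $\sigma:=M^{-1}\circ\mu$ of the rows fixes every idle row and moves a row in each of the $q+1$ segments. It has two further properties.

- Every cycle of $\sigma$ of length at least two meets $\mathcal Q$. Otherwise, replacing $\mu$ by $M$ on that cycle would give a second transversal of $V$.
- If $u\notin\mathcal Q$, then $W_{u,\mu(u)}\ne0$. By Lemma 4(a), $u\in\mathcal S_k$ then implies $\sigma(u)\in\mathcal S_k\cup\mathcal S_{k-1}\cup\mathcal Z$, and $u\in\mathcal Z$ implies $\sigma(u)\in\mathcal Z$. Here $\mathcal S_0:=\emptyset$.

Start from one moved row in each of the $q+1$ segments, and iterate $\sigma$ until $\mathcal Q$ is first reached, possibly in zero steps. Two of these walks end at the same row. Since $\sigma$ is injective, one of them contains the start of the other. By the second property, that walk visits every segment between the two starts, and so it visits an idle row. This is impossible, because idle rows are fixed by $\sigma$. The claim follows.

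(iii) The large segments contain $\delta(W)+p$ rows, none of them idle. By (ii), at least $p-q$ gaps have no idle row, and these gaps contain at least $\gamma_q-(p-q)$ rows. Now (5) gives

$$t\ge\delta(W)+p+\gamma_q-(p-q)-q=\delta(W)+\gamma_q. \qquad\square$$

### 3.4 Cancellation and multiple spikes

Cancellation can make $\tau(W)$ smaller than $\delta(W)$. Unless P = NP, no efficiently computable formula extends Theorem 2(b) to all values.

**Theorem 4.** *Given a spiked integer matrix $W$ and an integer $t$, it is strongly NP-hard to decide whether $\tau(W)\le t$. The same holds if only row and column eliminations are allowed.*

*Proof.* Let $w_1,\dots,w_n$ be nonzero integers with sum zero. Let $g$ be the largest number of parts in a partition of $\mathcal K:=\{1,\dots,n\}$ into nonempty sets of zero sum. Take two further index sets $\mathcal I$ and $\mathcal J$, each of size $4n$. Order the indices as $0,\mathcal I,\mathcal K,\mathcal J$, with the spike in place $0$, and define $f=Wx$ by

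$$\begin{aligned}
f_0&=x_\infty-\textstyle\sum_{\alpha\in\mathcal I}x_\alpha, & f_\alpha&=x_\alpha-\textstyle\sum_{k\in\mathcal K}w_kx_k &&(\alpha\in\mathcal I),\\
f_k&=x_k-\textstyle\sum_{\beta\in\mathcal J}x_\beta\quad(k\in\mathcal K), & f_\beta&=x_\beta+x_\infty &&(\beta\in\mathcal J).
\end{aligned}$$

Since $\sum_k w_k=0$, the system has the unique solution

$$x_\alpha=f_\alpha+\sum_kw_kf_k,\quad x_\infty=f_0+\sum_\alpha x_\alpha,\quad x_\beta=f_\beta-x_\infty,\quad x_k=f_k+\sum_\beta x_\beta.$$

So $W$ is spiked. Put $G:=W^{-1}$, and let $\alpha\in\mathcal I$ and $\beta\in\mathcal J$. The nonzeros in row $\alpha$ of $G$ are $G_{\alpha\alpha}=1$ and $G_{\alpha k}=w_k$. The nonzeros in column $\beta$ are $G_{\beta\beta}=1$ and $G_{k\beta}=1$. Also, $G_{\beta\alpha}=-1$. We show that $\tau(W)=2(n-g)$.

(i) Take a partition into $g$ sets of zero sum, and choose a representative $r$ in each. For every other $k$ in the same set, subtract row $r$ from row $k$. Then, for every such $k$, add column $k$ to column $r$. This takes $2(n-g)$ eliminations.

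The result is again spiked. Each such row $k$ now contains only its diagonal entry, and the rows $\mathcal I$ vanish in the columns of the representatives. The only remaining spike path is the arc $(0,\infty)$, so the matrix is permuted triangular by Theorem 2(c).

(ii) Let $V=EWF$ be permuted triangular after $t\le2(n-g)$ operations. These involve fewer than $4n$ rows and columns. Hence there are $\alpha\in\mathcal I$ and $\beta\in\mathcal J$ whose rows and columns take part in no operation.

We have $\Phi(W)_{\alpha\alpha}=\Phi(W)_{\beta\beta}=1$, so Lemma 2 shows that $(\alpha,\alpha)$ and $(\beta,\beta)$ are pivots of $V$. Order the rows and columns so that $V$ is upper triangular. Since $(V^{-1})_{\beta\alpha}=G_{\beta\alpha}\neq0$, the pivot $\beta$ precedes the pivot $\alpha$.

Let $X$ be a component of the graph that joins the two rows of each row operation. Let $Y$ be a component of the analogous graph on the columns. The matrices

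$$V^{-1}\Pi_XV=F^{-1}G\,\Pi_XWF\quad\text{and}\quad V\Pi_YV^{-1}=EW\Pi_YG\,E^{-1}$$

are upper triangular, so their $(\alpha,\beta)$ entries vanish. As $\alpha$ and $\beta$ take part in no operation, this means that

$$0=(G\,\Pi_XW)_{\alpha\beta}=-\sum_{k\in X\cap\mathcal K}w_k,\qquad 0=(W\Pi_YG)_{\alpha\beta}=-\sum_{k\in Y\cap\mathcal K}w_k.$$

In each of the two graphs, at most $g$ components can therefore meet $\mathcal K$. Each graph thus has at least $n-g$ edges, and $t\ge2(n-g)$.

(iii) In 3-Partition, we are given $3h$ integers strictly between $T/4$ and $T/2$, with sum $hT>0$. The question is whether they split into $h$ sets of sum $T$. This problem is strongly NP-complete [7]. Let $w$ consist of these integers and $h$ copies of $-T$, so that $n=4h$. Every nonempty set of zero sum contains a copy of $-T$. Hence $g\le h$, with equality exactly when the split exists, and this is equivalent to $\tau(W)\le6h$. Step (i) uses only eliminations, which gives the last claim. □

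When several columns change at once, Theorem 1 still determines $\tau$ up to a factor.

**Corollary 2.** *Let $W$ be nonsingular and agree with a nonsingular upper triangular matrix outside $s$ columns. Then $s(m-\kappa(W))$ row eliminations make $W$ permuted triangular. If $W$ is cancellation-free, this number is at most $s\,\tau(W)$.*

*Proof.* The $m-s$ unchanged diagonal entries are the pivots of a triangular submatrix. Put $W$ in Dulmage-Mendelsohn form, and consider a block of order $n$ preceded by blocks of total order $n'$. At least $n'+n-s$ of those pivots lie in the first $n'+n$ columns, and hence in the first $n'+n$ rows. At most $n'$ of them lie in the first $n'$ rows, and the others lie in the block.

The block therefore has a nonsingular permuted triangular submatrix of order $n-r$, where $r:=\min(s,n-1)$. Clearing its columns in the other $r$ rows takes at most $r(n-r)$ eliminations. The remaining $r\times r$ matrix takes at most $r(r-1)/2$. The total is at most $s(n-1)$. Sum over the blocks and apply Theorem 1. □

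## 4 Implementation issues

We assume that $W$, including its spike, is accessible by rows, and we count arithmetic operations at unit cost. Pseudocode 1 computes the update of Theorem 2(a).

```
Search the spike graph depth-first from i.
R := reached nodes other than ∞, in reverse postorder
S := nodes of R from which ∞ is reached;   Z := R \ S
(below, nodes are compared by position in R, with ∞ last)

far := i;  l := 0
for u in S, in order {
    if far ≤ u then { l := l + 1;  d[l] := u;  O[l] := empty }
    else append u to O[l]
    for every arc (u,v) with v in S or v = ∞:  far := max(far, v)
}
d[l+1] := ∞

for k = l, ..., 1 {
    w := row d[k]
    for u in O[k], in order, if w[u] ≠ 0 {
        z[u] := w[u] / W[u,u];   w := w − z[u] * (row u)
    }
    row d[k] := w;  store z as an eta matrix if it is nonzero
    move the pivots (u,u), u in O[k], then (d[k], d[k+1]), to the back
}
move the pivots (u,u), u in Z, to the back, in order
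```

Pseudocode 1: Updating a spiked matrix with at most $\delta(W)$ eliminations.

Listing $\mathcal A$ first and the reached nodes in reverse postorder is a symmetric permutation. It leaves $W$ spiked and its graph unchanged, so Lemma 4 applies in this order and no sorting is needed. Membership in $\mathcal S$ is decided when the search leaves a node.

The first loop finds the mandatory nodes. Indeed, $u\in\mathcal S$ is avoided by some spike path exactly when an arc between nodes of $\mathcal S\cup\{\infty\}$ jumps over $u$, and `far` detects such arcs. The second loop solves (4), using each row of $\mathcal S$ at most once.

With preallocated work arrays that are reset only where they were touched, each reached row is read a constant number of times. The permutation is returned as a list of moved pivots, which suits the linked representation of [6, Section 4]. This proves the time bound of Theorem 2(a).

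Only the rows $d_k$ are modified, and they may receive fill in the columns $\mathcal Z$. The total fill is at most the number of nonzeros in the optional rows. By contrast, the Forrest-Tomlin elimination creates no fill outside the spike.

The multipliers in (4) may be large, but they can be bounded without exceeding $\delta(W)$ eliminations. With row $d_k$ first and column $d_{k+1}$ last, the block of $\mathcal S_k$ is upper Hessenberg. Partial pivoting, as in [1], triangularizes it with at most $|\mathcal O_k|$ eliminations whose multipliers have magnitude at most one. The same number of plane rotations also suffices. We do not claim the time and fill bounds for these two variants.

## 5 Comparison with existing updates

We report no computational experiments. The following two comparisons concern a single update of a given matrix.

**Number of entries for arbitrary values.** Our multipliers are, up to scaling, a subset of those of Forrest and Tomlin.

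**Lemma 6.** *Let $y$ be the Forrest-Tomlin vector of a spiked matrix $W$. For each segment, $y_{d_k}\ne0$, and the solution of (4) is $z_u=-y_u/y_{d_k}$.*

*Proof.* By Lemma 4(b), $y$ vanishes on $\mathcal A$. The columns $\mathcal O_k$ have nonzeros only in the rows $\mathcal A\cup\mathcal S_k$. Since $y^TW$ vanishes in these columns, (4) gives $y_u=-y_{d_k}z_u$ for $u\in\mathcal O_k$.

Let $\pi_k\ne0$ be the new pivot in position $(d_k,d_{k+1})$. For $k<\ell$, column $d_{k+1}$ gives

$$y_{d_k}\pi_k+y_{d_{k+1}}W_{d_{k+1},d_{k+1}}=0.$$

Starting from $y_{d_1}=1$, we find that every $y_{d_k}$ is nonzero. □

Pseudocode 1 thus stores one entry for each optional node $u$ with $y_u\ne0$. The Forrest-Tomlin update stores an entry for each of these nodes. So does the Suhl-Suhl update, because no optional node comes after the last nonzero of the spike.

**Size of the gain.** For $m\ge4$ and $i=1$, take the spike graph with arcs

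$$(u,u+1)\ \text{ for } 1\le u<m,\qquad (1,3),\qquad (m-1,\infty),\qquad (m,\infty),$$

and choose the values as in Corollary 1. The optional nodes are $2$ and $m$. Adding row $2$ to row $1$, and row $m$ to row $m-1$, makes the matrix permuted triangular, so $\tau(W)=2$.

This matrix has no singleton row or column, so Reid's permutations do not shrink it. It has four spike paths, so the methods of [6, 12] fall back on a single row eta matrix. Here $p=2$ and $g_1=m-3$. By Theorem 3, every update with one row eta matrix has at least $m-1$ entries, whatever permutations it uses.

## 6 Conclusion

The spike paths determine more than whether an update can be done by permutation. For cancellation-free matrices, they give the exact number of operations required, and the smallest update for each number of eta matrices. The unrestricted optimum is reached in linear time. When cancellation occurs, as it can in linear programs with many equal coefficients, the same update remains valid and stores no more multipliers than Forrest-Tomlin. Finding the optimum over row and column operations is then NP-hard.

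We leave open the complexity of the problem with cancellation when only row operations are allowed. It also remains to be measured whether the smaller eta matrices outweigh the added fill over a full run of the simplex method.

## References

[1] R. H. Bartels and G. H. Golub. The simplex method of linear programming using LU decomposition. *Communications of the ACM*, 12(5):266–268, 1969.

[2] E. H. Bristol. On a new measure of interaction for multivariable process control. *IEEE Transactions on Automatic Control*, 11(1):133–134, 1966.

[3] A. Bu, E. Fan, and R. Joo. Minimum synthesis cost of CNOT circuits. arXiv:2408.07898, 2024.

[4] A. L. Dulmage and N. S. Mendelsohn. Coverings of bipartite graphs. *Canadian Journal of Mathematics*, 10:517–534, 1958.

[5] J. J. H. Forrest and J. A. Tomlin. Updated triangular factors of the basis to maintain sparsity in the product form simplex method. *Mathematical Programming*, 2(1):263–278, 1972.

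[6] R. Fukasawa and L. Poirrier. Permutations in the factorization of simplex bases. Preprint, Optimization Online, December 2016.

[7] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, San Francisco, 1979.

[8] C. R. Johnson and H. M. Shapiro. Mathematical aspects of the relative gain array $(A\circ A^{-T})$. *SIAM Journal on Algebraic and Discrete Methods*, 7(4):627–644, 1986.

[9] R. D. McBride. A bump triangular dynamic factorization algorithm for the simplex method. *Mathematical Programming*, 18:49–61, 1980.

[10] A. Pothen and C.-J. Fan. Computing the block triangular form of a sparse matrix. *ACM Transactions on Mathematical Software*, 16(4):303–324, 1990.

[11] J. K. Reid. A sparsity-exploiting variant of the Bartels-Golub decomposition for linear programming bases. *Mathematical Programming*, 24(1):55–69, 1982.

[12] L. Schork and J. Gondzio. Permuting spiked matrices to triangular form and its application to the Forrest-Tomlin update. Technical Report ERGO-17-002, University of Edinburgh, 2017.

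[13] L. M. Suhl and U. H. Suhl. A fast LU update for linear programming. *Annals of Operations Research*, 43(1):33–47, 1993.
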